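# Targeted Observation of Chaotic Flows: One Measurement per Unstable Direction Matches the Full State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptively chosen linear measurements the optimal nonlinear filter needs to track a deterministic chaotic flow from continuous data with noise level $\epsilon$. Let $h$ be the entropy of the flow and $K$ the number of positive Lyapunov exponents. A single measurement gives a time-averaged mean squared error of order $\epsilon^2$. With $K$ measurements the error is $(2h+o(1))\epsilon^2$, the same as when the entire state is observed. Under Pesin's entropy formula, no smaller number achieves this. For fewer than $K$ measurements we give the best possible bound in terms of the positive exponents, and it does not involve the ambient dimension. The results hold for every compactly supported ergodic measure of a $C^1$ differential equation, and for the two-dimensional Navier–Stokes equations. The proof converts the collapse of dimensionality under the flow into a short description of the state, whose length bounds the spectrum of the true posterior covariance.

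## 1 INTRODUCTION

Weather forecasters have long tried to direct a few movable sensors to the places where they matter most. Methods for such targeted observation use ensemble spread, singular vectors of the linearized flow, or classical design criteria (Lorenz and Emanuel, 1998; Berliner et al., 1999; Bishop et al., 2001). Trevisan and Uboldi (2004) and Carrassi et al. (2008) argued that the errors of a good filter lie in the unstable subspace. This suggests that the number of unstable directions determines how many targeted observations are needed.

Law et al. (2016) asked two precise questions. What is the minimum rank of an observation operator that gives an accurate filter? How does adapting the operator change the answer? They proved accuracy for the Lorenz 96 model when a fixed two thirds of the coordinates are observed, and they studied adaptive operators numerically. In a model with 60 variables and 19 positive Lyapunov exponents, nine adaptive observations were enough. This left the role of the number of positive exponents unclear.

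Existing nonlinear theory mostly concerns fixed operators. Errors of order $\epsilon^2$ are known under squeezing or observability conditions (Sanz-Alonso and Stuart, 2015; Paulin et al., 2018). Embedding theorems recover a state from a generic scalar signal, without controlling the amplification of noise (Sauer et al., 1991). Other results treat uniformly hyperbolic systems (González-Tokman and Hunt, 2013; Oljača et al., 2021) or the local convergence of observers (Frank and Zhuk, 2018). For linear dynamics, Gurumoorthy et al. (2017) and Bocquet et al. (2017) proved that the Kalman covariance collapses onto the unstable and neutral subspace. For the nonlinear counterpart, the review of Carrassi et al. (2020) relies on numerical evidence.

Our starting point is the dimensionality collapse of Naumer and Kamalabadi (2023). They studied the Cramér–Rao bound for forecasting a system that converges to a smooth manifold. Only a few right singular vectors of the Jacobian of the flow affect the distant future, so measurements need only resolve those. In their simulations, the cost of the resulting design stays flat as the ambient dimension grows. Their theory does not cover chaotic systems or the error of an actual filter.

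We use the same vectors to write a short message describing the current state. An observer who received it would know the future trajectory, up to a subspace of prescribed dimension, to an accuracy well below the noise level. An information identity shows that such a message can lower the observed part of the filtering error by at most a multiple of its length. The true posterior, which never receives the message, must therefore already be close to low rank.

### Contributions

- We bound every tail sum of the weighted spectrum of the true posterior covariance by the corresponding tail sum of positive Lyapunov exponents. No hyperbolicity or regularity of the invariant measure is assumed (Theorem 3.8).
- We answer both questions of Law et al. for the optimal filter in continuous time. Rank one is accurate, and rank $K$ is as good as complete observation. Under Pesin's formula, $K$ is the least such rank (Theorem 4.1).
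- We give the sharp bound on the error at every rank below $K$. We also exhibit flows on which every preplanned design has error proportional to the ambient dimension (Theorem 4.2).

## 2 PROBLEM FORMULATION

This section states the model and the two design problems.

**System Model.** Let $X$ be a compact subset of a separable real Hilbert space of dimension $M\le\infty$. Let $\varphi^t:X\to X$ be a continuous semiflow with the following properties.

- **(A1)** The maps $\varphi^t$, $0\le t\le1$, are $L$-Lipschitz.
- **(A2)** There is a cocycle of linear operators $d\varphi^t_x$ that is continuous in $x$, uniformly bounded for $t\le1$, and compact for $t=1$. For each $T$, uniformly over $x,x'\in X$ and $t\le T$,
$$\varphi^t(x')-\varphi^t(x)=d\varphi^t_x(x'-x)+o(|x'-x|).$$
- **(A3)** For each $\gamma>0$ there is an orthogonal projection $Q$ of finite rank $N_\gamma$ such that $|(I-Q)(\varphi^1(x)-\varphi^1(x'))|\le\gamma|x-x'|$ on $X$.

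These hold on any compact invariant set of $\dot x=f(x)$ with $f\in C^1(\mathbb R^M;\mathbb R^M)$, taking $Q=I$.

The state is $x_t=\varphi^t(x_0)$, where $x_0$ is drawn from an ergodic invariant measure $\mu$. We write $h$ for the Kolmogorov–Sinai entropy of $(\varphi^1,\mu)$, in nats.

We use the multiplicative ergodic theorem in the following form (Ruelle, 1982). There are exponents $\lambda_1\ge\lambda_2\ge\cdots$, of which a finite number $n$ are nonnegative. For $\mu$-almost every $x$ there are orthonormal vectors $v_1(x),\dots,v_n(x)$, measurable in $x$, with
$$\lim_{t\to\infty}\tfrac1t\log|d\varphi^t_xv_i|=\lambda_i,\qquad \limsup_{t\to\infty}\tfrac1t\log|d\varphi^t_xz|\le\lambda_{n+1}<0\quad\text{for } z\perp v_1,\dots,v_n.\tag{1}$$
The $v_i$ are the limiting right singular vectors of the Jacobian. Let $K$ be the number of positive exponents, assume $K\ge1$, and put
$$\Lambda_j=\sum_{i>j}\max(\lambda_i,0).$$

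**Measurement Family.** A *policy of rank $m$* fixes a mesh $\Delta>0$. At each time $t_k=k\Delta$ it selects at most $m$ orthonormal vectors, as a measurable function of the past data and of independent random seeds. These vectors are the rows of $U_t$ on $[t_k,t_{k+1})$. The data are
$$dy_t=U_tx_t\,dt+\epsilon\,dB_t,\tag{2}$$
where $B$ is an independent standard Brownian motion. We write $\Pi_t=U_t^*U_t$ for the observed projection.

A policy is *preplanned* if it uses only the seeds. *Complete observation* is the policy $U_t=I$, of rank $M$.

**Filtering Objective.** Let $\mathcal F_t$ be generated by the seeds and the data up to time $t$. The optimal filter and its covariance are
$$\hat x_t=\mathbb E[x_t\mid\mathcal F_t],\qquad \Sigma_t=\operatorname{Cov}(x_t\mid\mathcal F_t).$$
For a process $Z$, put
$$\operatorname{Av}[Z]=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb EZ_t\,dt,$$
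and let $\underline{\operatorname{Av}}[Z]$ be the corresponding lower limit. The mean squared error is $\operatorname{Av}[\operatorname{Tr}\Sigma]$. Its infimum over policies of rank $m$ is $\mathcal E_m(\epsilon)$, and its infimum over preplanned ones is $\mathcal E^{\rm pre}_m(\epsilon)$.

**Problem 1 (Accurate Design).** Find the least $m$ with $\mathcal E_m(\epsilon)=O(\epsilon^2)$. Determine how the constant depends on $m$ and on adaptivity.

**Problem 2 (Lossless Design).** Find the least $m$ with $\mathcal E_m(\epsilon)=\mathcal E_M(\epsilon)+o(\epsilon^2)$.

## 3 COLLAPSE OF THE NONLINEAR FILTER

Section 3.1 relates filtering error to information. Section 3.2 combines this relation with the collapse of the flow. Proofs are in the appendix.

For a positive trace-class operator $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its eigenvalues, and put
$$\mathcal T_j(A)=\sum_{i>j}\sigma_i(A).$$
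Eigenvalues and eigenvectors with index above $M$ are taken to be zero.

### 3.1 Linear Measurements and Mutual Information

A *hint at time $s$* is a countably valued random variable $G$ that is a function of $(x_0,\hat x_s,\Sigma_s)$. Hints are used only in the analysis, and the policy never sees them. For $t\ge s$, a hint splits the covariance as $\Sigma_t=D_t+R_t$, where
$$D_t=\operatorname{Cov}\big(\mathbb E[x_t\mid\mathcal F_t,G]\,\big|\,\mathcal F_t\big),\qquad R_t=\mathbb E\big[\operatorname{Cov}(x_t\mid\mathcal F_t,G)\,\big|\,\mathcal F_t\big].$$
Thus $D_t$ is the part that the hint explains. Write $\mathsf H$ for Shannon entropy.

**Lemma 3.1** (Proof: See A.1). *For every policy, every hint at time $s$ and every $T>0$,*
$$\int_s^{s+T}\mathbb E\operatorname{Tr}(\Pi_tD_t)\,dt\le2\epsilon^2\,\mathsf H(G\mid\mathcal F_s).$$

When the hint is a fine symbolic itinerary, this identifies the error in the observed directions.

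**Lemma 3.2** (Proof: See A.3). *The entropy $h$ is finite, and every policy satisfies $\operatorname{Av}[\operatorname{Tr}\Pi\Sigma]\le2h\epsilon^2$. If a family of policies has $\operatorname{Av}[\operatorname{Tr}\Sigma]\to0$ as $\epsilon\to0$, then*
$$\underline{\operatorname{Av}}[\operatorname{Tr}\Pi\Sigma]\ge(2h-o(1))\epsilon^2.$$

Both lemmas follow from the identity of Duncan (1970) and Kadota et al. (1971). The linear analogue of the constant $2h$ is familiar from control over Gaussian channels (Braslavsky et al., 2007). Stojanovski et al. (1997) identified $h$ as the information rate needed to synchronize chaotic systems.

The difficulty lies in the unobserved directions. A first step reduces them to finitely many.

**Lemma 3.3** (Proof: See A.4). *Every policy satisfies $\operatorname{Av}[\mathcal T_{N_\gamma}(\Sigma)]\le\gamma^2\operatorname{Av}[\operatorname{Tr}\Sigma]$. In particular,*
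$$\operatorname{Av}[\operatorname{Tr}\Sigma]\le\tfrac43N_{1/2}\operatorname{Av}[\sigma_1(\Sigma)].$$

We now define the design. Fix weights $1\ge w_1\ge w_2\ge\cdots\ge0$, finitely many of them nonzero, with $w_1>0$ and $\sum_iw_i\le m$. The polytope $\{0\le w_i\le1,\ \sum_i w_i\le m\}$ has integer vertices. Hence there is a random set $S$ with $|S|\le m$ and $\mathbb P(i\in S)=w_i$.

At each time $t_k$, the *targeted rule* draws an independent copy $S_k$ of $S$. It observes the $i$-th eigenvector of $\Sigma_{t_k}$ for each $i\in S_k$. Observing the leading eigenvectors is a classical heuristic, and rapid switching is standard in linear sensor scheduling (Le Ny et al., 2011).

**Lemma 3.4** (Proof: See A.5). *Let $\epsilon,\beta>0$. For all sufficiently small $\Delta$, the targeted rule satisfies*
$$\Big|\mathbb E\operatorname{Tr}(\Pi_t\Sigma_t)-\mathbb E\sum_iw_i\sigma_i(\Sigma_t)\Big|\le\beta\qquad(t\ge0).$$
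*Moreover, for every hint at any time $s$, every $t\ge s+\Delta$ and every $j$,*
$$\mathbb E\sum_{i>j}w_i\sigma_i(\Sigma_t)\le\mathbb E\operatorname{Tr}(\Pi_tD_t)+\mathbb E\,\mathcal T_j(R_t)+\beta.$$

In asymptotic statements we take $\beta=\epsilon^3$ and $\Delta\le\epsilon^3$. These lemmas already give accuracy at rank one, at every noise level.

**Corollary 3.5** (Proof: See A.6). *The infimum of $\operatorname{Av}[\sigma_1(\Sigma)]$ over policies of rank one is at most $2h\epsilon^2$, and it equals $(2h+o(1))\epsilon^2$. Consequently $\mathcal E_1(\epsilon)\le\frac83N_{1/2}h\epsilon^2$ for every $\epsilon$.*

Random sampling provides a baseline.

**Corollary 3.6** (Proof: See A.6). *Let $M<\infty$. Observing $m$ uniformly chosen coordinates at each step of a sufficiently fine mesh gives mean squared error $(2hM/m+o(1))\epsilon^2$.*

### 3.2 Transporting the Posterior Through Time

Suppose that $x_s$ is known to within $O(\epsilon)$. By (1), predicting the next $T$ units of time takes about $\lambda_iT$ further nats about the coordinate along $v_i$. The collapsing directions need none. If we tolerate errors in a $j$-dimensional subspace, the first $j$ coordinates can be omitted.

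This reasoning fails when the error is unusually large or the orbit is atypical. In those cases the hint switches to a longer code that is valid everywhere. Rare events then cost a little entropy and contribute little squared error.

**Lemma 3.7** (Proof: See B.1). *Put $q_s=\epsilon^{-2}\mathbb E\operatorname{Tr}\Sigma_s$. There is a constant $C_0$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Let $T\ge1$ be an integer, let $\epsilon\le\epsilon_0(\delta,T)$, and take any policy and any $s\ge0$.*

*(a) For each $0\le j\le n$ there is a hint at time $s$ with*
$$\mathsf H(G\mid\mathcal F_s)\le T\Lambda_j+(C_0\delta T+C_\delta)(1+q_s),\qquad \int_s^{s+T}\mathbb E\,\mathcal T_j(R_t)\,dt\le C_\delta(1+q_s)\epsilon^2 .$$

*(b) For each $1\le m\le n$ there is a hint at time $s$ that satisfies the second bound with $j=0$, and*
$$\mathsf H(G\mid\mathcal F_s)\le T\sum_{i\le m}\lambda_i+(C_0\delta T+C_\delta)(1+q_s)+C_0Te^{2(\lambda_1+1)T}\epsilon^{-2}\,\mathbb E\,\mathcal T_m(\Sigma_s).$$

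The constant $C_\delta$ does not depend on $T$, so it disappears from long-time averages.

**Theorem 3.8** (Proof: See B.2). *Under the targeted rule, for every $j\ge0$,*
$$\limsup_{\epsilon\to0}\ \epsilon^{-2}\operatorname{Av}\Big[\sum_{i>j}w_i\sigma_i(\Sigma)\Big]\le2\min(h,\Lambda_j).$$
*If $w_{K+1}>0$, then $\operatorname{Av}[\mathcal T_K(\Sigma)]=o(\epsilon^2)$.*

The last assertion is a nonlinear counterpart of the rank deficiency of the Kalman covariance. It holds in mean square, so it includes the contribution of rare losses of track.

## 4 THE NUMBER OF MEASUREMENTS

Define
$$\Phi_m=\min\Big\{\sum_{i=1}^K\frac{\lambda_i}{w_i}\ :\ 0<w_i\le1,\ \sum_{i=1}^Kw_i\le m\Big\}.$$
As in Neyman allocation, the minimizer is $w_i=\min(1,c\sqrt{\lambda_i})$ for a suitable $c$. In particular, $\Phi_1=(\sum_{i\le K}\sqrt{\lambda_i})^2$. We can now state the main theorem.

**Theorem 4.1** (Proof: See C.1).

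*(a) If $K\le m\le M$, then $\mathcal E_m(\epsilon)=(2h+o(1))\epsilon^2$.*

*(b) If $1\le m<K$, then*
$$2h\le\liminf_{\epsilon\to0}\frac{\mathcal E_m(\epsilon)}{\epsilon^2}\le\limsup_{\epsilon\to0}\frac{\mathcal E_m(\epsilon)}{\epsilon^2}\le2\min\Big(\frac Km\,h,\ \Phi_m\Big).$$

*(c) If $m<K$ and $\lambda_1+\dots+\lambda_m<h$, then the first inequality in (b) is strict.*

*In particular, if Pesin's formula $h=\lambda_1+\dots+\lambda_K$ holds, the least lossless rank is exactly $K$.*

Pesin's formula holds for Sinai–Ruelle–Bowen measures of $C^2$ flows in finite dimensions (Ledrappier and Strelcyn, 1982). Some condition on the entropy is needed in (c). Taking the product with a repelling equilibrium, carrying a point mass, raises $K$ and adds no uncertainty.

The next result shows that $\Phi_m$ cannot be improved, and that the absence of $M$ from the bounds is due to adaptivity.

**Theorem 4.2** (Proof: See C.2). *Let $\lambda_1\ge\dots\ge\lambda_K>0$ and $\gamma>0$. For arbitrarily large $M$, there is a smooth flow in $\mathbb R^M$ with an ergodic measure that has exactly these positive exponents and satisfies Pesin's formula, such that for every $1\le m\le M$,*
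$$\lim_{\epsilon\to0}\frac{\mathcal E_m(\epsilon)}{\epsilon^2}=2\Phi_m,\qquad \liminf_{\epsilon\to0}\frac{\mathcal E^{\rm pre}_m(\epsilon)}{\epsilon^2}\ge\frac{2M\,\Phi_1}{(1+\gamma)\,mK}.$$

For equal exponents, $\Phi_1=Kh$. On these flows no preplanned design beats random sampling by more than the factor $1+\gamma$, while targeting beats it by the factor $M/\max(m,K)$.

## 5 EXAMPLES

**Lorenz 96.** The model
$$\dot x_{(i)}=x_{(i-1)}(x_{(i+1)}-x_{(i-2)})-x_{(i)}+F,\qquad i\in\mathbb Z/M\mathbb Z,$$
has an absorbing ball. Our results therefore apply to each of its chaotic ergodic measures. Law et al. (2016) computed $K=19$ for $M=60$ and $F=8$. Taking this value as given, and assuming $h>0$, we obtain the following limits.

| Design | Error relative to complete observation |
|---|---|
| 19 targeted measurements | $1$ |
| 19 random coordinates | $60/19$ |
| 9 targeted measurements | at most $19/9$ |
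| 9 random coordinates | $60/9$ |

Accuracy below rank $K$, as seen in their experiments, is thus to be expected. Under Pesin's formula, $K$ is the rank at which further measurements stop helping.

**Navier–Stokes.** Consider the two-dimensional equations on the torus with smooth steady forcing, and let $X$ be the global attractor in $L^2$. Properties (A1) and (A2) are classical. Property (A3) holds because $\varphi^1$ is Lipschitz on $X$ from $L^2$ to $H^1$, so $Q$ can be a Fourier truncation (Ladyzhenskaya, 1991; Temam, 1997). Hence one targeted scalar measurement tracks the velocity field with error $O(\epsilon^2)$, and $K$ of them match observation of the whole field.

## 6 CONCLUSION

One targeted measurement makes the optimal filter accurate. One per unstable direction makes it as accurate as complete observation, and under Pesin's formula no fewer will do. Between these ranks the loss is at most $K/m$, whatever the ambient dimension.

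The results concern the exact Bayesian filter, continuous observation, and time-averaged error under an invariant prior. They do not cover a fixed positive interval between observations, or the 3DVAR and extended Kalman filters used in the experiments of Law et al. We also give no rate for the $o(1)$ terms.

## APPENDIX

Appendices A, B and C contain the proofs for Sections 3.1, 3.2 and 4. We use three standard facts about positive trace-class operators.

- $\mathcal T_j(A)$ is the minimum of $\operatorname{Tr}((I-Q)A)$ over orthogonal projections $Q$ of rank at most $j$ (Ky Fan).
- $\mathcal T_j(A)$ is also the trace-norm distance from $A$ to the operators of rank at most $j$. Hence $\mathcal T_j(A+A')\le\operatorname{Tr}A+\mathcal T_j(A')$, and $\mathcal T_j(CAC^*)\le\mathcal T_j(A)$ when $\|C\|\le1$.
- For weights in $[0,1]$, the sum $\sum_{i>j}w_i\sigma_i(A)$ is 1-Lipschitz in the trace norm (Lidskii).

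The variance of a random vector means the trace of its covariance. It is half the mean squared distance between two independent copies.

## A PROOFS FOR SECTION 3.1

### A.1 Hints (Context: See Lemma 3.1)

The theorem of Kadota et al. (1971) concerns a channel $dy=a_t\,dt+\epsilon\,dB$. The input $a_t$ is a bounded function of the past output and of a message independent of $B$. The mutual information between the message and the output is $(2\epsilon^2)^{-1}$ times the integrated causal mean squared error of $a_t$.

The increments of $B$ after time $s$ are independent of $(x_0,\mathcal F_s,G)$. We may therefore apply the theorem conditionally, with message $x_0$ and input $U_tx_t$:
$$I(x_0;\mathcal F_{s+T}\mid\mathcal F_s)=\frac1{2\epsilon^2}\int_s^{s+T}\mathbb E\operatorname{Tr}(\Pi_t\Sigma_t)\,dt,\tag{3}$$
$$I(x_0;\mathcal F_{s+T}\mid\mathcal F_s,G)=\frac1{2\epsilon^2}\int_s^{s+T}\mathbb E\operatorname{Tr}(\Pi_tR_t)\,dt.\tag{4}$$
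The hint is determined by $x_0$ and $\mathcal F_s$. By the chain rule, the difference of the left sides is $I(G;\mathcal F_{s+T}\mid\mathcal F_s)$, which is at most $\mathsf H(G\mid\mathcal F_s)$. ∎

### A.2 A Code That Is Valid Everywhere

The following is a version of the shrinking quantizers used in control under communication constraints (Tatikonda and Mitter, 2004).

**Lemma A.** *There is an integer $N$ with the following property. For every $r>0$ there are countably valued Borel maps $\kappa_1,\kappa_2,\dots$ on $X$ such that, for every $k$:*

1. *If $|x-x'|\le r$ and $\kappa_i(x)=\kappa_i(x')$ for all $i\le k$, then $|\varphi^k(x)-\varphi^k(x')|\le2^{-k}r$.*
2. *On any set of diameter at most $r$, the vector $(\kappa_1,\dots,\kappa_k)$ takes at most $N^k$ values.*

*Proof.* Take $Q$ from (A3) with $\gamma=1/4$. Partition its range into cubes of diameter $2^{-k-1}r$, and let $\kappa_k(x)$ be the cube containing $Q\varphi^k(x)$. Property 1 follows by induction from
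$$|\varphi^k(x)-\varphi^k(x')|\le2^{-k-1}r+\tfrac14\,2^{1-k}r=2^{-k}r.$$

Within a set of diameter at most $r$, consider the points sharing their first $k-1$ labels. Their image under $Q\varphi^k$ has diameter at most $2^{1-k}Lr$, which is $4L$ cube diameters. It therefore meets at most $N$ cubes, where $N$ depends only on $L$ and the rank of $Q$. ∎

### A.3 The Observed Error (Context: See Lemma 3.2)

Cover $X$ by finitely many sets of diameter $r$ and apply Lemma A. This shows that the topological entropy of $\varphi^1$ is at most $\log N$. By the variational principle, $h\le\log N$.

*Upper bound.* Let $\xi$ be a finite Borel partition of $X$ into sets of diameter at most $\eta$. For an integer $T$, use the hint $G=(\xi(x_0),\dots,\xi(x_{T-1}))$ at time $0$. Then $\operatorname{Tr}R_t\le L^2\eta^2$ on $[0,T]$, and Lemma 3.1 gives
$$\frac1T\int_0^T\mathbb E\operatorname{Tr}(\Pi_t\Sigma_t)\,dt\le2\epsilon^2\,\frac{\mathsf H(G)}T+L^2\eta^2.$$
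As $T\to\infty$, $\mathsf H(G)/T$ tends to the entropy rate $h(\xi)\le h$. Now let $\eta\to0$.

*Lower bound.* Fix any finite Borel partition $\xi$ and a small $\beta>0$. Choose compact subsets of its atoms with total measure at least $1-\beta$. Their mutual distances exceed some $2\eta>0$.

Guess $\xi(x_k)$ by taking the compact set nearest to $\hat x_k$. The guess fails with probability
$$p_k\le\beta+\eta^{-2}\,\mathbb E\operatorname{Tr}\Sigma_k.$$
For $t\in[k-1,k]$, (A1) gives
$$\mathbb E\operatorname{Tr}\Sigma_k\le\mathbb E\operatorname{Var}(x_k\mid\mathcal F_t)\le L^2\,\mathbb E\operatorname{Tr}\Sigma_t.$$
Hence, for small $\epsilon$, the average of $p_1,\dots,p_T$ is at most $2\beta$ for all large $T$.

By Fano's inequality, $\mathsf H(\xi(x_k)\mid\mathcal F_k)\le\phi(p_k)$, where
$$\phi(p)=-p\log p-(1-p)\log(1-p)+p\log|\xi|.$$
This function is concave, and it is increasing on $[0,1/2]$. The seeds are independent of $x_0$, so for large $T$,
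$$I(x_0;\mathcal F_T\mid\mathcal F_0)\ge\mathsf H(\xi(x_1),\dots,\xi(x_T))-\sum_{k\le T}\phi(p_k)\ge T\big(h(\xi)-\phi(2\beta)\big).$$
Apply (3), let $\beta\to0$, and take the supremum over $\xi$. ∎

### A.4 Finitely Many Eigenvalues (Context: See Lemma 3.3)

With $Q$ from (A3),
$$\mathbb E\,\mathcal T_{N_\gamma}(\Sigma_{t+1})\le\mathbb E\operatorname{Tr}((I-Q)\Sigma_{t+1})\le\mathbb E\operatorname{Var}((I-Q)x_{t+1}\mid\mathcal F_t)\le\gamma^2\,\mathbb E\operatorname{Tr}\Sigma_t.$$
Average over $t$. For the second claim, take $\gamma=1/2$ in $\operatorname{Tr}\Sigma\le N_\gamma\sigma_1(\Sigma)+\mathcal T_{N_\gamma}(\Sigma)$. All the averages are finite because $X$ is bounded. ∎

### A.5 Rapid Switching (Context: See Lemma 3.4)

Let $t\in[t_k,t_{k+1})$. Let $e_i$ be the eigenvectors of $\Sigma_{t_k}$, and put $W=\sum_iw_i\,e_i\otimes e_i$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\Delta$, for fixed $\epsilon$, uniformly in $t$, $s$ and $G$. When a hint is present, $t\ge s+\Delta$ implies $t_k\ge s$.

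By (3) and (4), the information about $x_0$ gained on $[t_k,t]$ is at most $\Delta(\operatorname{diam}X)^2/(2\epsilon^2)$, with or without the hint. By Pinsker's inequality, the conditional law of $x_0$ changes by $o(1)$ in expected total variation. Also, $\varphi^{t-t_k}$ is uniformly close to the identity on $X$.

Put $d_t=\mathbb E[x_t\mid\mathcal F_t,G]-\hat x_t$. Since $X$ is bounded, it follows that
$$\mathbb E|\hat x_t-\hat x_{t_k}|+\mathbb E|d_t-d_{t_k}|+\mathbb E\|\Sigma_t-\Sigma_{t_k}\|_1=o(1).\tag{5}$$

The set $S_k$ is independent of $d_{t_k}$, $x_{t_k}-\hat x_{t_k}$ and the $e_i$. Averaging $\Pi_t$ over $S_k$ gives $W$. Therefore
$$\mathbb E\operatorname{Tr}((\Pi_t-W)D_t)=\mathbb E\langle d_t,(\Pi_t-W)d_t\rangle=\mathbb E\langle d_{t_k},(\Pi_t-W)d_{t_k}\rangle+o(1)=o(1).$$
In the same way, $\mathbb E\operatorname{Tr}((\Pi_t-W)\Sigma_t)=o(1)$.

The eigenvalues of $W^{1/2}\Sigma_{t_k}W^{1/2}$, in decreasing order, are $w_i\sigma_i(\Sigma_{t_k})$. By (5),
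$$\mathbb E\sum_{i>j}w_i\sigma_i(\Sigma_t)=\mathbb E\,\mathcal T_j(W^{1/2}\Sigma_tW^{1/2})+o(1).$$
The case $j=0$ gives the first claim. The second follows from
$$\mathcal T_j(W^{1/2}\Sigma_tW^{1/2})\le\operatorname{Tr}(WD_t)+\mathcal T_j(R_t).\qquad∎$$

### A.6 Rank One and Random Sampling (Context: See Corollaries 3.5 and 3.6)

Use the targeted rule with $w=(1,0,0,\dots)$. Lemmas 3.2 and 3.4 give $\operatorname{Av}[\sigma_1(\Sigma)]\le2h\epsilon^2+\beta$, where $\beta$ is arbitrary. Lemma 3.3 then gives the bound on $\mathcal E_1$.

Conversely, suppose that a family of rank-one policies has $\operatorname{Av}[\sigma_1(\Sigma)]=O(\epsilon^2)$. By Lemma 3.3, its mean squared error tends to zero. Since $\sigma_1(\Sigma)\ge\operatorname{Tr}\Pi\Sigma$, Lemma 3.2 gives the matching lower bound.

For random coordinates, the argument in A.5 with $W=(m/M)I$ gives
$$\big|\mathbb E\operatorname{Tr}(\Pi_t\Sigma_t)-\tfrac mM\,\mathbb E\operatorname{Tr}\Sigma_t\big|\le\epsilon^3$$
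on a fine enough mesh. Apply the upper bound and then the lower bound of Lemma 3.2. ∎

## B PROOFS FOR SECTION 3.2

### B.1 Construction of the Hint (Context: See Lemma 3.7)

The counting below resembles the proof of the entropy inequality of Ruelle (1978). Constants written $C_\delta$ may change from line to line. They never depend on $T$, $\epsilon$, $s$ or the policy.

*Typical points.* Fix $0<c<-\lambda_{n+1}$, with any $c>0$ allowed if $n=M$. Apply the uniform boundedness principle to (1), and then use the inner regularity of $\mu$. We obtain a compact set $X_\delta$ with $\mu(X_\delta)\ge1-\delta$ on which, for all $t\ge0$,
$$|d\varphi^t_xv_i(x)|\le C_\delta e^{(\lambda_i+\delta)t}\quad(i\le n),\qquad |d\varphi^t_xz|\le C_\delta e^{-ct}|z|\quad(z\perp v_1(x),\dots,v_n(x)).\tag{6}$$

Let $x^*$ be a measurably chosen point of $X_\delta$ nearest to $\hat x_s$. Put
$$v_i=v_i(x^*),\qquad V_t=\operatorname{span}\{d\varphi^t_{x^*}v_i:i\le j\}.$$
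These objects are $\mathcal F_s$-measurable.

Let $z=(x_s-\hat x_s)/\epsilon$, so that $\mathbb E|z|^2=q_s$. Call the outcome *good* if $x_s\in X_\delta$ and $|z|\le1/\delta$, and *bad* otherwise. Since $x_s$ has law $\mu$,
$$\mathbb P(\text{bad})\le\delta+\delta^2q_s.$$
Let $\ell\ge0$ be the least integer with $|z|\le2^\ell$. Then $\ell\le|z|^2$ and $4^\ell\le1+4|z|^2$.

*The hint for (a).* The hint records $\ell$ and whether the outcome is good.

- If the outcome is good, it also records the integers
$$\big\lfloor e^{(\lambda_i+\delta)T}\langle v_i,z\rangle\big\rfloor,\qquad j<i\le n.\tag{7}$$
- If the outcome is bad, it also records $\kappa_1(x_s),\dots,\kappa_T(x_s)$ from Lemma A, with $r=2^{\ell+1}\epsilon$.

*Entropy.* Comparison with the distribution $2^{-\ell-1}$ gives $\mathsf H(\ell)\le(1+q_s)\log2$. The list (7) takes at most $C_\delta e^{T(\Lambda_j+n\delta)}$ values. Given $\mathcal F_s$ and $\ell$, the state lies in a set of diameter at most $r$, so the bad list takes at most $N^T$ values. Hence
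$$\mathsf H(G\mid\mathcal F_s)\le(2+q_s)\log2+C_\delta+T(\Lambda_j+n\delta)+\mathbb P(\text{bad})\,T\log N.\tag{8}$$
This is the first bound in (a), with $C_0=n+\log N$.

*Residual error.* Let $x,x'$ be two values of $x_s$ that are compatible with the same $\hat x_s$ and the same hint. For $0\le t\le T$, put
$$\rho(t)=\operatorname{dist}\big(\varphi^t(x)-\varphi^t(x'),V_t\big).$$
If the hint is bad, Lemma A gives $\rho(t)\le L\,2^{\ell+1-\lfloor t\rfloor}\epsilon$.

Suppose that it is good. Then $x\in X_\delta$, so $|x^*-\hat x_s|\le|x-\hat x_s|\le\epsilon/\delta$. Thus both $x$ and $x'$ lie within $2\epsilon/\delta$ of $x^*$. By (A2), for $\epsilon\le\epsilon_0(\delta,T)$,
$$|\varphi^t(x)-\varphi^t(x')-d\varphi^t_{x^*}(x-x')|\le\epsilon/\sqrt T.$$
Write $x-x'=\sum_{i\le n}a_iv_i+z'$, with $z'$ orthogonal to the $v_i$. The terms with $i\le j$ are mapped into $V_t$. For $j<i\le n$, (7) gives $|a_i|\le\epsilon e^{-(\lambda_i+\delta)T}$. Finally, $|z'|\le2\epsilon/\delta$. Since $\lambda_i\ge0$ for $i\le n$, (6) yields
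$$\rho(t)\le C_\delta\,\epsilon\big(e^{-\delta(T-t)}+e^{-ct}+T^{-1/2}\big).$$

In both cases we have a bound on $\rho(t)$ that does not depend on the pair $x,x'$. Its square has integral at most $C_\delta4^\ell\epsilon^2$ over $[0,T]$.

Let $P_t$ be the orthogonal projection onto $V_t^\perp$. It is $\mathcal F_s$-measurable, and further conditioning lowers expected variance. Therefore
$$\mathbb E\,\mathcal T_j(R_{s+t})\le\mathbb E\operatorname{Tr}(P_tR_{s+t})\le\mathbb E\operatorname{Var}(P_tx_{s+t}\mid\mathcal F_s,G).$$
The last conditional variance is at most the square of the bound on $\rho(t)$. Integrating and using $\mathbb E4^\ell\le1+4q_s$ completes (a).

*The hint for (b).* Use the same construction with $j=0$ and a smaller good event. Let $E$ be the span of the $m$ leading eigenvectors of $\Sigma_s$, and require in addition that
$$\operatorname{dist}(z,E)\le e^{-(\lambda_1+1)T}.$$
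By Markov's inequality, this raises $\mathbb P(\text{bad})$ by at most $e^{2(\lambda_1+1)T}\epsilon^{-2}\,\mathbb E\,\mathcal T_m(\Sigma_s)$. The estimate of the residual error is unchanged.

Define the linear map $Az=(e^{(\lambda_i+\delta)T}\langle v_i,z\rangle)_{i\le n}$. On the good event, $Az$ lies within distance 1 of the ellipsoid
$$A\big(\{u\in E:|u|\le1/\delta\}\big).$$
This ellipsoid is $\mathcal F_s$-measurable and has at most $m$ nonzero semi-axes. Restriction to a subspace does not increase singular values, so the $i$-th semi-axis is at most $\delta^{-1}e^{(\lambda_i+\delta)T}$.

Given $\mathcal F_s$, the list (7) therefore takes at most $C_\delta\prod_{i\le m}e^{(\lambda_i+\delta)T}$ values. Using this count in (8) proves (b). ∎

### B.2 The Spectrum of the Covariance (Context: See Theorem 3.8)

Lemmas 3.2 and 3.4 give
$$\operatorname{Av}\Big[\sum_iw_i\sigma_i(\Sigma)\Big]\le2h\epsilon^2+\epsilon^3.$$
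This proves the bound by $2h$. With Lemma 3.3, it also gives a constant $A_0$ such that $\operatorname{Av}[\operatorname{Tr}\Sigma]\le A_0\epsilon^2$ for $\epsilon\le1$.

Since $\Lambda_j=0$ for $j\ge n$, it is enough to treat $j\le n$. Apply Lemmas 3.4 and 3.1 to the hint of Lemma 3.7(a). The initial interval of length $\Delta\le\epsilon^3$ contributes $O(\epsilon^3)$, so
$$\epsilon^{-2}\int_s^{s+T}\mathbb E\sum_{i>j}w_i\sigma_i(\Sigma_t)\,dt\le2T\Lambda_j+(2C_0\delta T+3C_\delta)(1+q_s)+O(T\epsilon).$$
Divide by $T$ and average over $s$. The integrand is bounded, so averaging the windows gives its long-time average:
$$\epsilon^{-2}\operatorname{Av}\Big[\sum_{i>j}w_i\sigma_i(\Sigma)\Big]\le2\Lambda_j+\Big(2C_0\delta+\frac{3C_\delta}T\Big)(1+A_0)+O(\epsilon).$$
Let $\epsilon\to0$, then $T\to\infty$, and then $\delta\to0$.

If $w_{K+1}>0$, the case $j=K$ gives $\operatorname{Av}[\sigma_{K+1}(\Sigma)]=o(\epsilon^2)$. By Lemma 3.3,
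$$\operatorname{Av}[\mathcal T_K(\Sigma)]\le N_\gamma\operatorname{Av}[\sigma_{K+1}(\Sigma)]+\gamma^2A_0\epsilon^2.$$
Since $\gamma$ is arbitrary, the last claim follows. ∎

## C PROOFS FOR SECTION 4

### C.1 The Optimal Error (Context: See Theorem 4.1)

*Lower bound.* We have $\operatorname{Tr}\Sigma\ge\operatorname{Tr}\Pi\Sigma$. By Lemma 3.2, any sequence of policies with error $O(\epsilon^2)$ has error at least $(2h-o(1))\epsilon^2$. This holds at every rank. Complete observation attains the bound, by the first part of the same lemma.

*Upper bounds.* Use the targeted rule with $w_{K+1}>0$. With the convention $1/w_0=0$, summation by parts gives
$$\sum_{i\le K}\sigma_i\le\sum_{j=0}^{K-1}\Big(\frac1{w_{j+1}}-\frac1{w_j}\Big)\sum_{i>j}w_i\sigma_i.$$
The coefficients are nonnegative. Both assertions of Theorem 3.8 now yield
$$\limsup_{\epsilon\to0}\frac{\operatorname{Av}[\operatorname{Tr}\Sigma]}{\epsilon^2}\le2\sum_{j=0}^{K-1}\Big(\frac1{w_{j+1}}-\frac1{w_j}\Big)\min(h,\Lambda_j)\le2\min\Big(\frac h{w_K},\ \sum_{i\le K}\frac{\lambda_i}{w_i}\Big).$$

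The right side does not involve $w_{K+1}$. Given admissible positive weights $w_1,\dots,w_K$, multiply them by $1-\theta$ and take $w_{K+1}$ positive and small. Letting $\theta\to0$ shows that the same bound holds for $\mathcal E_m$ with the given weights.

The choice $w_i=\min(1,m/K)$ gives (a) and the bound $2Kh/m$ in (b). The minimizer defining $\Phi_m$ is nonincreasing, and it gives the bound $2\Phi_m$.

*Strictness.* Let $m<K$. Suppose that, along a sequence $\epsilon\to0$, there are policies of rank $m$ with error at most $(2h+o(1))\epsilon^2$. Since $\Pi_t$ has rank at most $m$, Lemma 3.2 gives
$$\operatorname{Av}[\mathcal T_m(\Sigma)]\le\operatorname{Av}[\operatorname{Tr}\Sigma]-\underline{\operatorname{Av}}[\operatorname{Tr}\Pi\Sigma]=o(\epsilon^2).\tag{9}$$

Take the hint of Lemma 3.7(b), and use $\operatorname{Tr}(\Pi_t\Sigma_t)\le\operatorname{Tr}(\Pi_tD_t)+\operatorname{Tr}R_t$. Apply Lemma 3.1 and average over $s$ as in B.2. For fixed $T$, (9) removes the last term of the entropy bound as $\epsilon\to0$. With the lower bound of Lemma 3.2, we obtain
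$$2h\le2\sum_{i\le m}\lambda_i+\Big(2C_0\delta+\frac{3C_\delta}T\Big)(1+2h).$$
Let $T\to\infty$ and then $\delta\to0$. This gives $h\le\lambda_1+\dots+\lambda_m$, which proves (c). ∎

### C.2 Sharpness (Context: See Theorem 4.2)

*The flow.* Let $\mathcal S$ be the unit tangent bundle of a closed surface of curvature $-1$, with normalized Liouville measure $\nu$. We use the following classical facts (Katok and Hasselblatt, 1995).

- The geodesic flow is mixing, and it has exponents $1,0,-1$ and entropy $1$.
- The unstable horocycle vector field $\partial$ preserves $\nu$.
- The time-$t$ map of the geodesic flow carries $\partial$ to $e^t\partial$.

On $\mathcal S^K$, run the $i$-th factor at speed $\lambda_i$. The measure $\mu=\nu^K$ is mixing. Its positive exponents are the $\lambda_i$, and its entropy is their sum.

*The embedding.* We construct an embedding $\iota':\mathcal S\to\mathbb R^b$, with $b$ arbitrarily large, such that $g=\partial\iota'$ satisfies
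$$|g|\equiv1,\qquad \Big\|\int gg^\top d\nu\Big\|\le\frac{1+\gamma}b.\tag{10}$$

By the embedding theorem of Nash (1956), there is a smooth embedding $\iota:\mathcal S\to\mathbb R^{a}$ with $|\partial\iota|\equiv1$. Every symmetric matrix is orthogonally similar to one with constant diagonal. After a rotation, we may therefore assume that $\int(\partial\iota_p)^2d\nu=1/a$ for each coordinate $p$.

For a large integer $r$, add spirals in the manner of Nash (1954):
$$\iota'=\Big(\theta\iota,\ \big(\theta' n_{pk}^{-1}\exp(\mathrm i\,n_{pk}\iota_p)\big)_{p\le a,\ k\le r}\Big),\qquad \theta^2=\frac1{2ar},\qquad \theta^2+r\theta'^2=1.$$
This is an embedding in real dimension $b=a(2r+1)$, and $|\partial\iota'|\equiv1$.

For any smooth function $\psi$, integration by parts gives
$$\int\psi\,(\partial\iota_p)\,e^{\mathrm i\omega\iota_p}\,d\nu=O(1/\omega).$$
Choose the frequencies $n_{pk}$ one after another, each sufficiently large. Then $\int gg^\top d\nu$ is as close as we wish to a block diagonal matrix. Its first block has norm at most $\theta^2$, and its other blocks equal $\frac{\theta'^2}{2a}I_2$. All these norms are at most $1/(2ar)$, so (10) holds for large $r$.

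Embed $\mathcal S^K$ in $\mathbb R^M$, with $M=Kb$, by using $\iota'$ on each factor. Extend the vector field smoothly, adding a strong contraction toward the submanifold so that the normal exponents are negative. Let $\partial_i$ be the horocycle field of the $i$-th factor, and let $g_i(x)$ be its image in $\mathbb R^M$. The vectors $g_1(x),\dots,g_K(x)$ are orthonormal.

*The lower bound.* We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Fix a policy and a time $t$, and parametrize trajectories by $x_t$, which has law $\mu$. Differentiating along $\partial_i$ gives
$$\partial_ix_s=e^{-\lambda_i(t-s)}g_i(x_s).$$

For fixed data and seeds, $U_s$ and $\hat x_t$ do not depend on the parameter. By Girsanov's theorem, the likelihood is
$$\mathcal L=\exp\Big(\epsilon^{-2}\int_0^t\langle U_sx_s,dy_s\rangle-\tfrac12\epsilon^{-2}\int_0^t|U_sx_s|^2ds\Big).$$
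It is smooth in the parameter, because $U$ is piecewise constant and the flow is smooth. The score $Z_i=\partial_i\log\mathcal L$ and its second moment are
$$Z_i=\frac1\epsilon\int_0^te^{-\lambda_i(t-s)}\langle U_sg_i(x_s),dB_s\rangle,\qquad \mathbb EZ_i^2=\frac1{\epsilon^2}\int_0^te^{-2\lambda_i(t-s)}w_i(s)\,ds,$$
where $w_i(s)=\mathbb E|U_sg_i(x_s)|^2$.

Put $F_i=\langle g_i(x_t),x_t-\hat x_t\rangle$. Since $\partial_i$ preserves $\mu$, we have $\int\partial_i(\mathcal LF_i)\,d\mu=0$. Integrating over the data and seeds gives
$$-\mathbb E[Z_iF_i]=1+\mathbb E\langle\partial_ig_i(x_t),x_t-\hat x_t\rangle.$$

Let a bar denote the average over $t\in[0,\tau]$, and put $\bar{\mathcal E}=\overline{\mathbb E\operatorname{Tr}\Sigma}$. By the Cauchy–Schwarz inequality,
$$\big(1-C\bar{\mathcal E}^{1/2}\big)_+^2\le\overline{\mathbb EF_i^2}\;\overline{\mathbb EZ_i^2}\le\overline{\mathbb EF_i^2}\;\frac{\bar w_i}{2\lambda_i\epsilon^2},$$
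where $C$ depends only on the embedding. Orthonormality gives $\sum_iF_i^2\le|x_t-\hat x_t|^2$. Whenever $C\bar{\mathcal E}^{1/2}<1$, it follows that each $\bar w_i$ is positive and
$$\bar{\mathcal E}\ge2\epsilon^2\big(1-C\bar{\mathcal E}^{1/2}\big)^2\sum_{i\le K}\frac{\lambda_i}{\bar w_i}.\tag{11}$$
Only policies with error $O(\epsilon^2)$ need to be considered. For these, the squared factor is $1-O(\epsilon)$ for large $\tau$.

For any policy of rank $m$, we have $\bar w_i\le1$ and $\sum_i\bar w_i\le m$. The sum in (11) is then at least $\Phi_m$. Together with Theorem 4.1, this proves the first assertion.

For a preplanned policy, $\Pi_s$ is independent of $x_s$. By (10),
$$\sum_iw_i(s)=\mathbb E\operatorname{Tr}\Big(\Pi_s\sum_i\int g_ig_i^\top d\mu\Big)\le\frac{(1+\gamma)\,mK}M.$$
By the Cauchy–Schwarz inequality, $\sum_i\lambda_i/\bar w_i\ge\Phi_1/\sum_i\bar w_i$. Substituting in (11) proves the second assertion. ∎
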